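# The Effective Proximal Operator of an Elastic Cost, and How It Tears Monge Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elastic cost adds a regularizer to the squared-Euclidean cost, so that Monge displacements inherit the structure of its proximal operator. That operator acts on the gradient of a dual potential, which itself reacts to the regularizer. We ask for the net effect: with source and target fixed, which operation turns the Brenier displacement into the elastic one? *(i)* For thresholding regularizers with vanishing shrinkage and a small threshold, it is the proximal operator of the regularizer multiplied by an explicit *gain*, computed from the Jacobian of the Brenier map. The gain can take any nonnegative value. *(ii)* A large gain makes this proximal problem nonconvex, although the cost is strongly convex. We prove that the Monge map is then discontinuous on a set of positive $(d-1)$-dimensional measure. Every regular Brenier map that, at some point, expands one direction and contracts another is torn in this way by a smooth elastic cost. *(iii)* Between two Gaussians, the Monge map is continuous for every smooth elastic cost if and only if the covariances are comparable in the Loewner order. These are exactly the Gaussian pairs whose Monge maps, or their inverses, always come from the concave-potential construction of Klein et al. (2023).

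## 1 Introduction

The cost function of an optimal transport (OT) problem can encode prior knowledge on how points should move. Cuturi et al. (2023) and Klein et al. (2023) use *elastic costs* $h(z)=\frac12\|z\|^2+\tau(z)$ for this purpose. The corresponding Monge maps satisfy
$$x-T(x)=\operatorname{prox}_\tau(\nabla f(x)),$$
where $f$ is an optimal dual potential. A regularizer whose proximal operator thresholds coordinates therefore promotes sparse displacements.

**Which proximal operator?** When $\tau=0$, the vector $\nabla f(x)$ is the Brenier displacement. It is tempting to read the formula as saying that an elastic cost applies $\operatorname{prox}_\tau$ to that displacement. But $f$ must change with $\tau$ to preserve the marginals. The ground-truth construction of Klein et al. (2023) does not show this reaction, because it fixes a concave potential and lets the target vary with the cost. In applications the two measures are fixed. We compute the reaction in that case, and find that it can cancel, damp or amplify the regularizer.

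**Continuity of Monge maps.** Regularity theory for general costs rests on the curvature condition of Ma et al. (2005). Given a cost that violates its weak form, Loeper (2009) builds smooth densities, adapted to that cost, whose Monge map is discontinuous. Without the condition, smoothness still holds off a closed null set (De Philippis and Figalli, 2015). It is also stable under $C^2$-small changes of the cost, under suitable assumptions on the domains (Chen and Figalli, 2016). Warren (2010) proves regularity for truncated Gaussians and nearly Euclidean costs. We reverse Loeper's quantifiers: the measures are given, and we ask whether some elastic cost tears the map between them. We know of no earlier example of a discontinuous Monge map between nondegenerate Gaussians for a smooth, strongly convex $h$.

**Contributions.**

- In §3 we identify the effective proximal operator. The regularizer is multiplied by the gain $(ab-1)/(a+b-2)$, where $a$ and $b$ are the diagonal entries, in the regularized direction, of the Brenier Jacobian and of its inverse.
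- In §4 we show that a jump of this operator produces a true discontinuity of the Monge map, and we bound the area of the tear from below. This applies to the STVS cost used by Cuturi et al. (2023).
- In §5 we characterize the Gaussian pairs that no smooth elastic cost can tear. Necessity follows from §4. Sufficiency adapts the entropic proof of Caffarelli's contraction theorem due to Fathi et al. (2020).

## 2 Background: Elastic Costs and Thresholding

**Monge Problem.** Throughout, $d\ge2$, and we call $x-T(x)$ the displacement. Our costs $h(x-y)$ are strongly convex, and either have a bounded Hessian or differ from $\frac12\|\cdot\|^2$ by a Lipschitz function. For an absolutely continuous source and finite second moments, the optimal plan is unique and induced by a map, and its support is cyclically monotone for the cost (Gangbo and McCann, 1996).

We also use the following standard fact from the same paper. If $\Gamma$ is cyclically monotone for a real-valued cost $\mathcal E$, there are real functions $u,\tilde u$ on its two projections such that $u(x)+\tilde u(y)\le\mathcal E(x,y)$, with equality on $\Gamma$.

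A *smooth elastic cost* is an even $h\in C^\infty(\mathbb R^d)$ with $\alpha I\preceq\nabla^2h\preceq\beta I$ for some $0<\alpha\le\beta$. Dividing by $\alpha$ does not change Monge maps, and puts $h$ in the form $\frac12\|\cdot\|^2+\tau$ with $\tau$ convex.

**Ground-Truth Maps.** For concave $g:\mathbb R^d\to\mathbb R$, set
$$T_g^h(x)=\arg\min_y\ h(x-y)-g(y).\tag{1}$$
This is the Monge map from $\mu$ to $(T_g^h)_\sharp\mu$ (Klein et al., 2023, §3). It is continuous, being the minimizer of a strongly convex function that depends continuously on $x$.

**Regular Pairs.** We call $(\mu,\nu)$ *regular* if:

- $\mu$ has a finite second moment and a smooth positive density $\rho$ on an open convex set $\mathcal X$;
- $\nu=(T_0)_\sharp\mu$, where $T_0=\nabla\varphi$, $\varphi\in C^\infty(\mathcal X)$, and $\Lambda^{-1}I\preceq S(x):=\nabla^2\varphi(x)\preceq\Lambda I$ for some $\Lambda$.

Then $T_0$ is the Brenier map. Pairs of nondegenerate Gaussians are regular, with $S$ constant.

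**Thresholding Regularizers.** A *profile* is a function $\psi:\mathbb R\to\mathbb R$ that is $C^1$ outside a finite set, satisfies $|\psi'(r)|\le C/(1+|r|)$, and has
$$\kappa:=\min\{\kappa'\ge0:\ \psi(r)+\tfrac{\kappa'}2r^2\text{ is convex}\}<1 .$$
Given unit vectors $e_i$ and levels $t_i$, we study, as $\gamma\to0$, the Monge map $T_\gamma$ from $\mu$ to $\nu$ for
$$h_\gamma(z)=\tfrac12\|z\|^2+\gamma^2\sum_{i=1}^k\psi\Big(\frac{e_i\cdot z-t_i}{\gamma}\Big).\tag{2}$$
We assume that $h_\gamma$ is strongly convex, which is automatic for orthonormal $e_i$.

With the canonical basis and $t_i=0$, this covers the SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) penalties with threshold $\gamma$. It also covers soft-thresholding with vanishing shrinkage (STVS), for which
$$\psi'(r)=\tfrac12\operatorname{sign}(r)\big(\sqrt{r^2+4}-|r|\big),\qquad \operatorname{prox}_\psi(r)=(1-r^{-2})_+\,r,\qquad\kappa=\tfrac12 .$$
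It does not cover the $\ell_1$ norm, whose derivative does not decay.

Let $s_i(x)=e_i\cdot(x-T_0(x))-t_i$. The $i$-th term of (2) acts mainly in a layer of width $O(\gamma)$ around the hypersurface $Z_i=\{s_i=0,\ \nabla s_i\ne0\}$. We equip $Z_i$ with the measure $\sigma_i=\rho\,\|\nabla s_i\|^{-1}\mathcal H^{d-1}$. We call the levels *regular* if each $\sigma_i$ is finite and
$$\mu(|s_i|\le r)=2r\,\sigma_i(Z_i)+o(r)\ \text{ as }r\to0,\qquad \sigma_i(s_j=0)=0\ \text{ for }j\ne i.\tag{3}$$
The first condition holds for almost every $t_i$, by the coarea formula and the theorems of Sard and Lebesgue. Given $t_i$, the second excludes only countably many $t_j$. For Gaussians with $I-S$ invertible and orthonormal $e_i$, all levels are regular.

## 3 On the Effective Proximal Operator

**Definition 1 (Gain).** Let $S\succ0$, and let $e$ be a unit vector with $Se\ne e$. Put $a=e\cdot Se$ and $b=e\cdot S^{-1}e$. The *gain* of $S$ in direction $e$ is
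$$c=\frac{ab-1}{a+b-2}.$$

We also set
$$n=e-Se,\qquad\theta=\frac{b-1}{a+b-2},\qquad v=\theta e+(1-\theta)S^{-1}e,$$
and write $\|w\|_S^2=w\cdot Sw$. Direct computation gives
$$\begin{gathered}n\cdot S^{-1}n=a+b-2>0,\qquad e\cdot v=e\cdot Sv=\|v\|_S^2=c,\qquad n\cdot v=0,\\ c-1=\frac{(a-1)(b-1)}{a+b-2}=\theta(1-\theta)(a+b-2).\end{gathered}\tag{4}$$

**Proposition 1.** *The gain vanishes exactly when $e$ is an eigenvector of $S$. It is at most $1$ if $S\preceq I$ or $S\succeq I$. If the extreme eigenvalues of $S$ satisfy $\lambda_-<1<\lambda_+$, then*
$$\max_e c=c_{\max}(S):=\bigg(\frac{\sqrt{\lambda_+}+\sqrt{\lambda_-}}{1+\sqrt{\lambda_+\lambda_-}}\bigg)^2>1 .$$

*Proof.* The first claim is the equality case of the Cauchy–Schwarz inequality $ab\ge1$. The second follows from (4). For the third, $(\lambda_+I-S)(S-\lambda_-I)S^{-1}\succeq0$ gives
$$(a-1)+\lambda_+\lambda_-(b-1)\le N:=(\lambda_+-1)(1-\lambda_-),$$
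with equality when $e$ lies in the plane of two extreme eigenvectors. If $c>1$, then $a,b>1$, and by Cauchy–Schwarz
$$\frac1{c-1}=\frac1{a-1}+\frac1{b-1}\ge\frac{(1+\sqrt{\lambda_+\lambda_-})^2}{N}.$$
Equality holds for $e$ in that plane with $a-1=N/(1+\sqrt{\lambda_+\lambda_-})$. ∎

For $c\ge0$, write the Moreau envelope of $\psi$ as
$$m_c(r)=\min_{q\in\mathbb R}\ \tfrac c2q^2+\psi(r-cq).\tag{5}$$
The points $r-cq$, with $q$ a minimizer, form the set $\operatorname{prox}_{c\psi}(r)$. If $c>0$, then $m_c(r)-r^2/(2c)$ is concave. In that case $m_c$ is differentiable outside a countable set, and there the only minimizer is $q=m_c'(r)$.

The next inequality supplies exact dual potentials when $T_0$ is linear and the density is constant.

**Proposition 2.** *For all $r\in\mathbb R$ and $w\in\mathbb R^d$,*
$$E_S(r,w):=\tfrac12\|w\|_S^2+\psi(r-e\cdot Sw)-\theta\,m_c(r)-(1-\theta)\,m_c(r+n\cdot w)\ \ge\ 0 .$$
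*Equality holds if and only if $w=qv$ for a minimizer $q$ of (5).*

*Proof.* Write $w=qv+w^\perp$ with $v\cdot Sw^\perp=0$, and put $\bar r=r+(1-\theta)\,n\cdot w$. By (4),
$$r-e\cdot Sw=\bar r-v\cdot Sw=\bar r-cq,\qquad (n\cdot w)^2\le(a+b-2)\|w^\perp\|_S^2 .$$
Hence
$$E_S=\Big[\tfrac c2q^2+\psi(\bar r-cq)-m_c(\bar r)\Big]+\tfrac12\|w^\perp\|_S^2+\Delta,$$
where $\Delta=m_c(\bar r)-\theta m_c(r)-(1-\theta)m_c(r+n\cdot w)$. The bracket is nonnegative.

If $c\ge1$, then $\theta\in[0,1]$. Concavity of $m_c(r)-r^2/(2c)$ gives
$$\Delta\ge-\frac{\theta(1-\theta)}{2c}(n\cdot w)^2\ge-\frac{c-1}{c}\cdot\tfrac12\|w^\perp\|_S^2 .$$

If $c<1$, then $\theta\notin[0,1]$. Put $\tilde\kappa=\kappa/(1-c\kappa)$. Adding $\tilde\kappa r^2/2$ to the objective in (5) makes it jointly convex in $(r,q)$, because
$$cq^2-\kappa(r-cq)^2+\tilde\kappa r^2=\frac c{1-c\kappa}\big(\kappa r+(1-c\kappa)q\big)^2 .$$
So $m_c(r)+\tilde\kappa r^2/2$ is convex. A convex function lies above the extensions of its chords, so
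$$\Delta\ge\tfrac{\tilde\kappa}2\theta(1-\theta)(n\cdot w)^2\ge-\frac{\kappa-c\kappa}{1-c\kappa}\cdot\tfrac12\|w^\perp\|_S^2 .$$

In both cases the fraction multiplying $\frac12\|w^\perp\|_S^2$ is less than $1$. Thus $E_S\ge0$, with equality exactly when $w^\perp=0$ (so that $\bar r=r$) and the bracket vanishes. ∎

Let $c_i(x),\theta_i(x),v_i(x)$ be the quantities attached to $(S(x),e_i)$. Set $w_i^\star(x,r)=q\,v_i(x)$, where $q$ is a measurably chosen minimizer of (5) for $c=c_i(x)$. Where $\nabla s_i=0$, set $w_i^\star=0$.

**Theorem 1.** *Consider a regular pair, a profile and regular levels. Then $\|T_\gamma-T_0\|^2_{L^2(\mu)}=O(\gamma^3)$, and for all $i$ and all $R,\eta>0$,*
$$\mu\Big\{|s_i|\le R\gamma,\ \ \big\|T_\gamma-T_0-\gamma\,S\,w_i^\star(\cdot,s_i/\gamma)\big\|>\eta\gamma\Big\}=o(\gamma).\tag{6}$$
*The optimal cost equals $\int h_\gamma(x-T_0(x))\,d\mu-\gamma^3\mathcal I+o(\gamma^3)$, where*
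$$\mathcal I=\sum_i\int_{Z_i}\int_{\mathbb R}\big(\psi(r)-m_{c_i(x)}(r)\big)\,dr\,d\sigma_i(x).$$

The proof is in Appendix A. When $Z_i\neq\emptyset$, the layer $\{|s_i|\le R\gamma\}$ has mass of order $\gamma$. Taking the $e_i$-component in (6) shows that, outside a vanishing fraction of that layer,
$$e_i\cdot(x-T_\gamma(x))-t_i=\gamma\operatorname{prox}_{c_i(x)\psi}\!\big(s_i(x)/\gamma\big)+o(\gamma).$$
This answers our question: the Brenier displacement passes through $\operatorname{prox}_{c\psi}$. For STVS with $c\le2$, for instance, the effective threshold is $c\gamma$. For product measures and a separable cost the gain is zero, in agreement with the fact that their Monge map does not depend on that cost.

The other coordinates move too. Since $v_i$ is tangent to the level sets of $s_i$, the correction is a shear along those sets. It resembles the rank-one laminates of nonlinear elasticity (Ball and James, 1987).

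## 4 Tears

The cost is strongly convex because $\kappa<1$, but the effective proximal problem is convex only if $c\kappa\le1$. Beyond that value, $\operatorname{prox}_{c\psi}$ jumps. Theorem 1 alone would allow $T_\gamma$ to bridge the jump continuously in a thinner layer. We show that it does not.

**Definition 2 (Tear).** The *tear* of a Monge map is the set of points $x$ such that the support of the optimal plan contains $(x,y)$ and $(x,\tilde y)$ with $y\ne\tilde y$. No version of the map is continuous at such a point.

**Theorem 2.** *Under the assumptions of Theorem 1, the tear $\mathcal T_\gamma$ of $T_\gamma$ satisfies*
$$\liminf_{\gamma\to0}\ \mathcal H^{d-1}(\mathcal T_\gamma)\ \ge\ \sum_i\mathcal H^{d-1}\{x\in Z_i:\ \kappa\,c_i(x)>1\}.$$

The proof is in Appendix B. To leading order, the two sides of the tear slide past each other and no gap opens. This is why tearing is compatible with a target that has a smooth positive density.

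**Example (STVS).** Let $\mu,\nu$ be centered Gaussians on $\mathbb R^2$ with unit variances and correlations $-\varrho$ and $\varrho$, where $0<\varrho<1$. Then
$$S=\frac1{\sqrt{1-\varrho^2}}\begin{pmatrix}1&\varrho\\\varrho&1\end{pmatrix},\qquad c_1=c_2=\frac12\Big(1+\frac1{\sqrt{1-\varrho^2}}\Big).$$
The regularizer is always amplified. If $\varrho^2>8/9$, the STVS Monge map is discontinuous for all small $\gamma>0$.

**Corollary 1.** *Let $(\mu,\nu)$ be regular, and suppose that some $S(x_0)$ has eigenvalues on both sides of $1$. For every $\kappa\in(1/c_{\max}(S(x_0)),1)$ there are smooth elastic costs $h_\gamma$ with*
$$\nabla^2h_\gamma\succeq(1-\kappa)I,\qquad\sup_z\|\nabla h_\gamma(z)-z\|=O(\gamma),$$
*whose Monge maps satisfy $\liminf_{\gamma\to0}\mathcal H^{d-1}(\mathcal T_\gamma)>0$.*

*Proof.* Choose $e$ attaining $c_{\max}(S(x_0))$, and an even $\psi\in C_c^\infty(\mathbb R)$ with $\min\psi''=-\kappa$. The function $e\cdot(x-T_0(x))$ has nonzero gradient at $x_0$. Its level sets at all nearby values $t$ therefore meet the open set $\{\kappa c>1\}$ in positive area. Choose such a $t\ne0$ for which the levels $t$ and $-t$ are regular. Use (2) with $e_1=e_2=e$, $t_1=t$ and $t_2=-t$. This cost is even, and its two perturbations have disjoint supports for small $\gamma$. Apply Theorem 2. ∎

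A Brenier map of the form (1) is a proximal map, so $S\preceq I$ and all its gains are at most $1$. Moreover, every map of the form (1) is continuous. Benchmarks built from concave potentials therefore cannot contain the maps of this section.

## 5 A Dichotomy for Gaussians

**Theorem 3.** *Let $\mu,\nu$ be Gaussians on $\mathbb R^d$ with covariances $\Sigma_\mu,\Sigma_\nu\succ0$. The following are equivalent.*

1. *$\Sigma_\nu\preceq\Sigma_\mu$ or $\Sigma_\mu\preceq\Sigma_\nu$.*
2. *For every smooth elastic cost $h$, the Monge map is a homeomorphism, and it or its inverse equals $T_g^h$ for a concave $g$.*
3. *For every smooth elastic cost, the Monge map has a continuous version.*

*Proof.* The implication 1 ⇒ 2 is proved in Appendix C, and 2 ⇒ 3 is immediate. All three statements are invariant under a common linear change of variables, so we may assume that $\Sigma_\mu=I$. If 1 fails, then $S=\Sigma_\nu^{1/2}$ has eigenvalues on both sides of $1$, and Corollary 1 shows that 3 fails. ∎

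**Conclusion.** With fixed marginals, a thresholding regularizer acts with a strength set by the Brenier Jacobian, and strong convexity of the cost does not prevent tears. Two questions remain open. We have not proved that $T_\gamma$ is continuous when $\kappa c<1$, only that its limiting profile is. We have also not treated the $\ell_1$ norm, which perturbs the map at order $\gamma$ outside the layers as well.

## A Proof of Theorem 1

**Preliminaries.** Constants $C$ do not depend on $\gamma$. Averaging the bound on $\psi'$ over an interval with endpoint $r$ gives
$$|\psi(r)-\psi(\tilde r)|\le\omega(r)\,|r-\tilde r|,\qquad\omega(r):=C(1+|r|)^{-3/4}.$$
The minimum in (5) can therefore be restricted to $|q|\le2\omega(r)$, so $m_c(r)$ is Lipschitz in $(c,r)$. The gains are bounded, since $c-1\le(a+b-2)/4$. It follows that
$$0\le\psi-m_c\le C\omega^2,\qquad|m_c(r)|\le C(1+|r|)^{1/4}.\tag{7}$$

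Write $r_i=s_i(x)/\gamma$ and $\langle F\rangle=\gamma^{-1}\int F\,d\mu$. We use two facts about the layers.

**(L1)** The image of $\gamma^{-1}\mu|_{\{|r_i|\le R\}}$ under $x\mapsto(x,r_i)$ converges weakly to $\sigma_i\otimes dr$ on $\mathcal X\times[-R,R]$. Indeed, the coarea formula gives convergence locally in $\{\nabla s_i\ne0\}$, and (3) gives convergence of the total masses.

**(L2)** We have $\langle\omega(r_i)^2\rangle\le C$ and $\langle\omega(r_i)^2\mathbf 1_{|r_i|>R}\rangle\le CR^{-1/2}$. This follows by dyadic summation from the bound $\mu(|s_i|\le r)\le Cr$, a consequence of (3).

By (3), $\sigma_i$ is concentrated on the open set $U_i=\{\nabla s_i\ne0,\ s_j\ne0\text{ for all }j\ne i\}$. The sets $Z_i\cap U_i$ are pairwise disjoint.

**Step 1: a priori bound.** Every transport map from $\mu$ to $\nu$ can be written $x\mapsto T_0(x')$, where $x\mapsto x'=x+\gamma w$ preserves $\mu$. Let
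$$D(x,x')=\varphi(x)-\varphi(x')-\nabla\varphi(x')\cdot(x-x').$$
This differs from $\frac12\|x-T_0(x')\|^2$ by integrable functions of $x$ alone and of $x'$ alone. The cost of the map minus the cost of $T_0$ is thus $\gamma^3\langle J\rangle$, where
$$J=\frac{D(x,x')}{\gamma^2}+\sum_i\Big[\psi\Big(r_i-e_i\cdot\frac{T_0(x')-T_0(x)}\gamma\Big)-\psi(r_i)\Big].$$
Pointwise,
$$J\ge\frac{\|w\|^2}{2\Lambda}-\Lambda\|w\|\sum_i\omega(r_i)\ge\frac{\|w\|^2}{4\Lambda}-C\sum_i\omega(r_i)^2 .\tag{8}$$
The optimal map has $\langle J\rangle\le0$. By (L2) and Cauchy–Schwarz, it satisfies
$$\langle\|w\|^2\rangle\le C,\qquad\langle\|w\|\rangle\le C\gamma^{-1/2}.\tag{9}$$
Since $T_0$ is Lipschitz, this proves the first claim.

**Step 2: upper bound.** Take $\phi_i\in C_c^\infty(U_i\times\mathbb R)$. Without changing them over $Z_i$, we may assume that their supports in $x$ are disjoint. The matrix field
$$\Omega_i=\frac{v_i\nabla s_i^\top-\nabla s_i\,v_i^\top}{\|\nabla s_i\|^2}$$
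is antisymmetric. It satisfies $\Omega_i\nabla s_i=v_i$, because $\nabla s_i=e_i-Se_i$ is orthogonal to $v_i$. Taking divergences row by row, define
$$\xi=\frac{\gamma^2}\rho\sum_i\operatorname{div}\big(\rho\,\phi_i(x,s_i/\gamma)\,\Omega_i\big)=\gamma\sum_i\partial_r\phi_i(x,r_i)\,v_i+O(\gamma^2).$$
This field is smooth, with compact support of mass $O(\gamma)$. By antisymmetry $\operatorname{div}(\rho\xi)=0$, so its flow preserves $\mu$.

Along the flow in the $i$-th layer, $\dot x=O(\gamma)$ and $\dot s_i=O(\gamma^2)$. The time-one map therefore has $w=q_iv_i+O(\gamma)$ there, with $q_i=\partial_r\phi_i$. Use it as a competitor. By (4) and (L1), the optimal value satisfies
$$\limsup_{\gamma\to0}\,\langle J\rangle\le\sum_i\iint\Big[\tfrac{c_i}2q_i^2+\psi(r-c_iq_i)-\psi(r)\Big]dr\,d\sigma_i .$$
The integrand is bounded in absolute value by $C(q_i^2+\omega^2)$, so the right side is continuous in $q_i\in L^2(\sigma_i\otimes dr)$. Derivatives of test functions are dense in $L^2(\mathbb R)$, so the functions $\partial_r\phi_i$ are dense in $L^2(\sigma_i\otimes dr)$. The pointwise minimizer is bounded by $2\omega$ and hence belongs to that space. Therefore
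$$\limsup_{\gamma\to0}\,\langle J\rangle\le-\mathcal I.\tag{10}$$

**Step 3: lower bound.** From now on $w$ refers to the optimal map. Fix $\delta\in(0,1)$. Choose $\chi_i\in C_c^\infty(U_i;[0,1])$ with disjoint supports and $\int(1-\chi_i)\,d\sigma_i\le\delta$. Using (8), (L1) and (L2) with $R=\delta^{-2/3}$,
$$\liminf_{\gamma\to0}\Big\langle\Big(1-\sum_i\chi_i\Big)J\Big\rangle\ge-C_0\,\delta^{1/3},\tag{11}$$
where $C_0$ does not depend on the cutoffs. The constants below may depend on them.

Fix $i$ and drop it from the notation. Put $r'=s(x')/\gamma$ and $\mathcal G=\{\|w\|\le\gamma^{-1/4}\}$, and evaluate $S,c,\theta$ at $x$. We claim that on the support of $\chi$,
$$J\ge\mathbf 1_{\mathcal G}E_S(r,w)+(m_c-\psi)(r)+(1-\theta)\big(m_c(r')-m_c(r)\big)-\mathrm{err},\tag{12}$$
where
$$\mathrm{err}=C\gamma^{3/4}(\|w\|^2+\|w\|)+C\|w\|\mathbf 1_{\mathcal G^c}.$$

On $\mathcal G$, Taylor's formula gives
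$$\frac D{\gamma^2}=\tfrac12\|w\|_S^2+O(\gamma\|w\|^3),\qquad\frac{T_0(x')-T_0(x)}\gamma=Sw+O(\gamma\|w\|^2),$$
and $r'=r+n\cdot w+O(\gamma\|w\|^2)$. Moreover $\omega(r_j)=O(\gamma^{3/4})$ for $j\ne i$. Since $\psi$ and $m_c$ are Lipschitz, (12) follows. On $\mathcal G^c$, it follows from $J\ge-C\|w\|$, $m_c\le\psi$ and $|r'-r|\le C\|w\|$. By (9), $\langle\mathrm{err}\rangle=O(\gamma^{1/4})$.

The marginal constraint controls the third term of (12). Let $H(x,r)=\chi(x)(1-\theta(x))\,m_{c(x)}(r)$. By (7), $H$ is Lipschitz in $x$ with constant $C(1+|r|)^{1/4}$. The pairs $(x,r)$ and $(x',r')$ have the same law, so
$$\begin{aligned}\big|\langle H(x,r')-H(x,r)\rangle\big|&=\big|\langle H(x,r')-H(x',r')\rangle\big|\\&\le C\gamma\,\langle\|w\|^2\rangle^{1/2}\big\langle(1+|r'|)^{1/2}\big\rangle^{1/2}=O(\gamma^{1/4}).\end{aligned}$$
The second term of (12) is handled by (7), (L1) and (L2). Summing over $i$ and adding (11), we obtain
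$$\langle J\rangle\ge\sum_i\big\langle\chi_i\mathbf 1_{\mathcal G}E_S(r_i,w)\big\rangle-\mathcal I-C_0\delta^{1/3}-o(1),\tag{13}$$
where the $i$-th term uses the direction $e_i$. Since $E_S\ge0$ and $\delta$ is arbitrary, (10) and (13) prove the expansion of the cost.

**Step 4: convergence of the map.** By (L1) and (9), the images of $\gamma^{-1}\mu|_{\{|r_i|\le R\}}$ under $x\mapsto(x,r_i,w)$ are tight. Any limit $P$ has $(x,r)$-marginal $\sigma_i\otimes dr$. By (10) and (13), $\int\chi_iE_S\,dP\le C_0\delta^{1/3}$. Letting $\delta\to0$ shows that $E_S=0$ $P$-almost everywhere.

By Proposition 2, for almost every $(x,r)$ the only zero of $E_{S(x)}(r,\cdot)$ is $w_i^\star(x,r)$. The function $w_i^\star$ is continuous at such points, because the zero set is closed and locally bounded. Thus $\min(1,\|w-w_i^\star\|)$ is $P$-almost everywhere continuous and equal to zero, so its integrals tend to zero. Finally, $T_\gamma-T_0=\gamma Sw+o(\gamma)$ locally uniformly in $(x,w)$. This proves (6). ∎

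## B Proof of Theorem 2

Fix a sequence $\gamma\to0$ along which the lower limit is attained. Fix compact sets $K_i\subset\{x\in Z_i\cap U_i:\kappa c_i(x)>1\}$, and drop the index $i$.

**Step 1: blow-up at a typical point.** Let
$$\epsilon_\gamma=\min\big(1,\ \|(T_\gamma-T_0)/\gamma-Sw^\star(\cdot,s/\gamma)\|\big).$$
By Fubini's theorem and (6), for every $R$,
$$\int_K\gamma^{-d}\int_{B(p,R\gamma)}\epsilon_\gamma\,dx\,d\mathcal H^{d-1}(p)\le\frac{C_R}\gamma\int_{\{|s|\le CR\gamma\}}\epsilon_\gamma\,d\mu\longrightarrow0 .$$
Pass to a subsequence along which the inner averages tend to zero for all $R$ and almost every $p\in K$. Fix such a $p$, and evaluate $S,c,\theta,v,n$ at $p$.

Let $\Gamma_\gamma$ be the support of the optimal plan in the variables $X=(x-p)/\gamma$ and $Y=(y-T_0(p))/\gamma$. The rescaled Monge maps converge locally in measure to
$$Y_0(X)=S\big(X+m_c'(n\cdot X)\,v\big).$$
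This map is defined and continuous on the complement $\mathcal D$ of countably many parallel hyperplanes. Each point of its graph $\Gamma_0$ is therefore a limit of points of $\Gamma_\gamma$.

Up to functions of $X$ alone or $Y$ alone, the costs $\gamma^{-2}h_\gamma$ converge locally uniformly to $-X\cdot Y+\psi(e\cdot(X-Y))$. The terms $j\ne i$ disappear because $s_j(p)\ne0$ and $\psi'$ decays. Again up to such functions, this limit equals
$$\mathcal E(X,Y):=E_S(n\cdot X,\ S^{-1}Y-X)\ge0 .$$
By Proposition 2, $\mathcal E$ vanishes on $\Gamma_0$. Since $n\cdot v=0$, its zero set projects onto all $X$ and all $Y$, and both projections of $\Gamma_0$ are dense. Furthermore,
$$\mathcal E(X,Y)=0\quad\Longrightarrow\quad e\cdot(X-Y)\in\operatorname{prox}_{c\psi}(n\cdot X).\tag{14}$$

**Step 2: local boundedness.** The regularizer in (2) is $C\gamma$-Lipschitz. Monotonicity of the support gives, for any two points of $\Gamma_\gamma$,
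$$(X-\bar X)\cdot(Y-\bar Y)\ge-C\|X-\bar X\|.$$
Apply this with points $(\bar X,\bar Y)$ converging to finitely many points of $\Gamma_0$, chosen so that the convex hull of their first coordinates contains $B(0,R+1)$. It follows that $\|Y\|\le C_R$ whenever $(X,Y)\in\Gamma_\gamma$, $\|X\|\le R$ and $\gamma$ is small. Since $\rho>0$ and $\Gamma_\gamma$ is closed, every such $X$ also has at least one partner $Y$.

**Step 3: every limit point $(X_*,Y_*)$ of the sets $\Gamma_\gamma$ is a zero of $\mathcal E$.** The set $\Gamma_0\cup\{(X_*,Y_*)\}$ is $\mathcal E$-cyclically monotone, by passage to the limit. Let $u,\tilde u$ be potentials for it, as in §2.

Take two points $(X,Y)$ and $(\bar X,\bar Y)$ of $\Gamma_0$. Put $\zeta=e\cdot(X-Y)$, $\bar\zeta=e\cdot(\bar X-\bar Y)$ and $\ell=e\cdot(X-\bar X)$. Then
$$\begin{aligned}|u(X)-u(\bar X)|&\le\mathcal E(X,\bar Y)+\mathcal E(\bar X,Y)\\&=(X-\bar X)\cdot(Y-\bar Y)+\psi(\bar\zeta+\ell)-\psi(\bar\zeta)+\psi(\zeta-\ell)-\psi(\zeta).\end{aligned}$$
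So $u|_{\mathcal D}$ extends to a locally Lipschitz function on $\mathbb R^d$. By continuity of $Y_0$, the right side is $o(\|X-\bar X\|)$ as $\bar X\to X$ in two cases:

- when $\ell=0$;
- when $\psi$ is $C^1$ near $\zeta$, which holds if $n\cdot X$ is large.

The extension thus depends only on $e\cdot X$, and is constant on a half-space $\{n\cdot X>R\}$. Since $c>0$, Proposition 1 shows that $n$ is not parallel to $e$. Hence $u$ equals a constant $u_0$ on $\mathcal D$, and $\tilde u=-u_0$ on $Y_0(\mathcal D)$. By density,
$$u(X_*)\le u_0+\inf_Y\mathcal E(X_*,Y)=u_0,\qquad\tilde u(Y_*)\le-u_0+\inf_X\mathcal E(X,Y_*)=-u_0 .$$
Therefore $\mathcal E(X_*,Y_*)=u(X_*)+\tilde u(Y_*)\le0$, as claimed.

**Step 4: a forbidden value.** Since $c\kappa>1$, the function $\zeta^2/2+c\psi(\zeta)$ is not convex. It therefore has no supporting line at some point $\zeta_*$. Equivalently, $\zeta_*\notin\operatorname{prox}_{c\psi}(r)$ for every $r$.

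Consider the segment $\{\lambda n:|\lambda|\le R\}$. Points of $\operatorname{prox}_{c\psi}(r)$ lie within a bounded distance of $r$. By Steps 2 and 3 and (14), for $R$ large and then $\gamma$ small, the quantity $e\cdot(X-Y)$ on $\Gamma_\gamma$ is below $\zeta_*$ at one end of the segment and above it at the other.

Suppose that, for infinitely many $\gamma$, every $X$ on the segment has a single partner. That partner depends continuously on $X$, because $\Gamma_\gamma$ is closed and locally bounded. So $e\cdot(X-Y)=\zeta_*$ somewhere on the segment. A limit of these points contradicts Step 3 and (14). Thus, for all small $\gamma$ in the subsequence, $\mathcal T_\gamma$ meets the normal line to $Z$ at $p$ within distance $O(\gamma)$ of $p$.

**Step 5: area.** Fix $\eta>0$. In thin disjoint tubes around the sets $K_i$, the normal projections onto the $Z_i$ are locally $(1+\eta)$-Lipschitz. Almost every $p\in\bigcup_iK_i$ eventually lies in the projection of the $\sigma$-compact set $\mathcal T_\gamma$. Fatou's lemma gives
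$$\sum_i\mathcal H^{d-1}(K_i)\le(1+\eta)^{d-1}\liminf_{\gamma\to0}\mathcal H^{d-1}(\mathcal T_\gamma).$$
Let $\eta\to0$ and take the supremum over the $K_i$. Since $Z_i\setminus U_i$ is $\mathcal H^{d-1}$-null by (3), the theorem follows. ∎

## C Proof of 1 ⇒ 2 in Theorem 3

We follow the idea of Fathi et al. (2020), who propagate log-concavity and log-convexity through the entropic problem for the quadratic cost. After exchanging the measures if necessary, changing variables and scaling $h$, assume that $\Sigma_\nu\preceq\Sigma_\mu=I$ and $I\preceq\nabla^2h\preceq\beta I$. We identify measures with their densities.

**Sinkhorn iterates.** Fix $\varepsilon\in(0,1)$. Let $\nu_\varepsilon$ be the Gaussian with the mean of $\nu$ and covariance $(1-\varepsilon)\Sigma_\nu$, and let $G=e^{-h/\varepsilon}$. Define
$$B_0=\nu_\varepsilon,\qquad A_l=\frac\mu{G*B_l},\qquad B_{l+1}=\frac{\nu_\varepsilon}{G*A_l}.$$
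Each plan $\pi_l=A_l(x)G(x-y)B_l(y)$ has first marginal $\mu$. The marginals of Sinkhorn iterates converge in total variation whenever some coupling has finite entropy relative to the initial plan (Rüschendorf, 1995). Here $\mu\otimes\nu_\varepsilon$ is such a coupling, so the second marginals converge to $\nu_\varepsilon$.

We show by induction that $B_l/\nu_\varepsilon$ is positive and log-concave. If it is, then $B_l$ is $(1-\varepsilon)^{-1}$-strongly log-concave, while $G$ is $\varepsilon^{-1}$-strongly log-concave. The reciprocals of these constants add under convolution (Brascamp and Lieb, 1976). So $G*B_l$ is $1$-strongly log-concave, and $A_l$ is log-convex. By Hölder's inequality, $G*A_l$ is log-convex. It is finite almost everywhere, because $B_l\cdot(G*A_l)$ is a probability density, and hence everywhere. This completes the induction.

Choose $l$ so that the second marginal of $\pi_l$ is within $\varepsilon$ of $\nu_\varepsilon$ in total variation. The function $g_\varepsilon=\varepsilon\log B_l$ is concave. Under $\pi_l$, the law of $y$ given $x$ has a density $e^{-V}$, where $V$ is $\varepsilon^{-1}$-strongly convex with minimizer $y_*=T^h_{g_\varepsilon}(x)$. Integration by parts gives
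$$\varepsilon^{-1}\,\mathbb E\|y-y_*\|^2\le\mathbb E\big[\nabla V(y)\cdot(y-y_*)\big]=d .$$
Hence $(T^h_{g_\varepsilon})_\sharp\mu\to\nu$ weakly as $\varepsilon\to0$.

**Passing to the limit.** For concave $g$, the point $y=T^h_g(x)$ is characterized by $\nabla h(z)\in\partial(-g)(y)$, where $z=x-y$. For two such points, monotonicity of the subdifferential gives
$$\|z-\bar z\|^2\le(\nabla h(z)-\nabla h(\bar z))\cdot(z-\bar z)\le(\nabla h(z)-\nabla h(\bar z))\cdot(x-\bar x)\le\beta\|z-\bar z\|\,\|x-\bar x\| .$$
The maps $T^h_{g_\varepsilon}$ are therefore $(1+\beta)$-Lipschitz. They are locally uniformly bounded, because their pushforwards are tight. A subsequence converges locally uniformly to a Lipschitz map $T$ with $T_\sharp\mu=\nu$.

The pairs $(T(x),\nabla h(x-T(x)))$ form a cyclically monotone set in the sense of convex analysis. By Rockafellar's theorem, they lie in the subdifferential of a convex function $-g$. The domain of $g$ is convex and has full $\nu$-measure, so $g$ is finite. Thus $T=T_g^h$, and $T$ is the Monge map.

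**Invertibility.** Each fiber $T^{-1}(y)=y+\nabla h^*(\partial(-g)(y))$ is nonempty, compact and connected. If one were not a single point, its $r$-neighborhood would have $\mu$-mass at least a constant times $r^{d-1}$ for small $r$. But $T$ sends that neighborhood into a ball of $\nu$-mass $O(r^d)$, a contradiction. So $T$ is a continuous bijection of $\mathbb R^d$, and hence a homeomorphism. ∎
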